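# On Global Partial Calmness without Smoothness for Perturbed Bilevel Programs with Linear Lower Level Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study bilevel programs whose follower solves a linear program with cost, matrix and right-hand side all depending on the leader's variable. Such programs need not be partially calm. We perturb them by shifting the follower's cost and right-hand side and adding positive multiples of the follower's slacks to the leader's objective. The main theorem states that the value function penalty is globally exact for almost every feasible perturbed problem, with no regularity in the leader's variable, not even measurability. It assumes that the constraint matrices have full column rank and are uniformly bounded, together with the inverses of their bases. The leader's objective must be bounded below on the constraint sets, and concave and uniformly Lipschitz in the follower's variable. We show that concavity cannot be weakened.

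For $C^\infty$ constraints and lower level costs and a locally Lipschitz objective, we obtain partial calmness almost everywhere without concavity or constraint qualifications, provided that the matrix and the upper level constraints are shifted too. Finally, if the matrices are bounded, the objective is bounded below and the leader's optimal value is finite and lower semicontinuous in the shift, then some shift of norm at most $\sigma$ admits an explicit exact penalty parameter of order $\sigma^{-2}$, independent of all dimensions.

**Keywords:** bilevel programming, partial calmness, optimal value function, exact penalization, calmness, monotone functions.

**AMS subject classifications:** 90C30, 90C31, 91A65

## 1 Introduction

In a bilevel program the leader chooses $x$, the follower answers with a solution $y$ of an optimization problem depending on $x$, and the leader pays a cost depending on both. Let $X$ be a set, $y\in R^m$ and $I=\{1,\dots,p\}$. We consider the problem (BLPP):

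$$G(x,y)\to\min,\quad x\in X,\quad y\in S(x),\tag{1.1}$$

$$S(x)=\operatorname{Argmin}\{\langle a_0(x),y\rangle \mid h_i(x,y)\le 0,\ i\in I\},\qquad h_i(x,y)=\langle a_i(x),y\rangle+b_i(x).\tag{1.2}$$

Let $\varphi(x)$ be the optimal value in (1.2). The value function approach [Outrata, 1988], [Ye, 1995] replaces (BLPP) by the one level problem

$$G(x,y)+\mu(\langle a_0(x),y\rangle-\varphi(x))\to\min,\quad x\in X,\quad h(x,y)\le0.\tag{1.3}$$

A local solution of (BLPP) is *partially calm* if it solves (1.3) locally for some $\mu>0$.

Minchenko and Berezhnov [Minchenko, 2017] proved that this penalization is globally exact when $G$ is Lipschitz and the vectors $a_0,\dots,a_p$ are constant. Their argument uses no property of the functions $b_i(x)$. We ask how much of this survives when the leader also controls the follower's cost and matrix.

Partial calmness was asserted for the whole class (1.2) in [Dempe, 2013], and this was refuted in [Mehlitz, 2021]. For instance, take $X=[0,1/2]$, $G=y-x$, and let the follower minimize $-x^2y$ over $[0,1]$ (compare Example 4.5 there). The optimal value is $0$, whereas the objective of (1.3) equals $-x+\mu x^2$ at $(x,0)$.

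The sufficient conditions of [Minchenko, 2017], [Bednarczuk, 2020], [Mehlitz, 2021] and [Mehlitz, 2022] yield a linear bound for the distance from $y$ to $S(x)$ in terms of the optimality gap. No such bound holds where a continuous change of cost makes the follower jump between vertices, as happens in pricing models [Labbé, 1998].

Earlier genericity results need regular data. Ke, Yao, Ye and Zhang [Ke, 2022] treat smooth programs with a scalar leader variable, with the follower's stationarity conditions added to the constraints. Generic properties of smooth complementarity reformulations are studied in [Scholtes, 2001] and [Allende, 2013], and those of semialgebraic programs in [Drusvyatskiy, 2016]. Local exactness of the product penalty for complementarity constraints is known under strong stationarity and second order conditions [Ralph, 2004]. Clarke's theorem on almost everywhere calmness [Clarke, 1983, Section 6.4] needs no smoothness. However, it concerns almost every level of an inequality, while the gap must be held at the level zero.

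We use the following perturbations. For $z=(u,v)\in R^m\times R^p$ the follower solves

$$\langle a_0(x)+u,y\rangle\to\min,\qquad s:=v-h(x,y)\ge0.\tag{1.4}$$

Denote the solution set and the optimal value of (1.4) by $S_z(x)$ and $\varphi_z(x)$, and put

$$D_v=\{(x,y)\mid x\in X,\ h(x,y)\le v\},\qquad C_z=\{(x,y)\mid x\in X,\ y\in S_z(x)\}.$$

On $D_v$ the gap is $\psi_z(x,y)=\langle a_0(x)+u,y\rangle-\varphi_z(x)\in[0,+\infty]$. For $w\ge0$ the leader's perturbed problem is

$$V(z,w)=\inf\{G(x,y)+\langle w,s\rangle\mid (x,y)\in C_z\}.\tag{1.5}$$

We say that *the penalty is exact at* $(z,w)$ if $V(z,w)$ is finite and, for some $\mu_0>0$,

$$G(x,y)+\langle w,s\rangle+\mu_0\psi_z(x,y)\ge V(z,w)\quad\text{for all }(x,y)\in D_v.\tag{1.6}$$

For every $\mu>\mu_0$, problem (1.5) and its penalized form then have the same optimal value and the same global solutions. We call $V(\cdot,w)$ *calm at* $z$ if $V(z,w)$ is finite and $V(z',w)\ge V(z,w)-K|z'-z|$ for some $K$ and all $z'$ near $z$.

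Unless otherwise stated, $G$ takes values in $(-\infty,+\infty]$ and we assume that, for some $\alpha>0$,

$$|a_i(x)|\le\alpha\ \ (x\in X,\ i\in I),\qquad G\text{ is bounded below on each }D_v.\tag{H1}$$

In Section 2 we prove that under (H1) calmness implies exactness almost everywhere. Section 3 contains the main result, Theorem 3.1. It gives exactness for almost every feasible perturbation when the bases have uniformly bounded inverses and $G$ is concave and uniformly Lipschitz in $y$. We also show there that concavity and the perturbation $w$ are both needed. Section 4 treats smooth constraints and costs without constraint qualifications, using a larger family of shifts. These theorems do not estimate $\mu_0$, and their exceptional sets depend on the data. In Section 5 we obtain an explicit $\mu_0$ for a suitably chosen shift when $V(\cdot,0)$ is lower semicontinuous.

Norms and distances $d(\cdot,\cdot)$ are Euclidean, $\mathbf 1$ is the vector of ones, $e_i$ is a coordinate vector, and $W=(0,\infty)^p$. "Almost every" refers to Lebesgue measure.

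## 2 Calmness and Global Penalization in Bilevel Programs

We keep the point $(x,y)$ fixed and change $z$ until $y$ becomes optimal. For this reason the dependence of the data on $x$ plays no role.

**Lemma 2.1.** *Let $(x,y)\in D_v$ and $\psi_z(x,y)<\infty$. There is $\lambda\ge0$ such that*

$$a_0(x)+u+\sum_{i\in I}\lambda_ia_i(x)=0,\qquad \psi_z(x,y)=\langle\lambda,s\rangle.$$

*If $s',\lambda'\ge0$ and $\langle\lambda',s'\rangle=0$, then $(x,y)\in C_{z'}$, with slack vector $s'$, for*

$$z'=\Big(u+\sum_{i\in I}(\lambda_i-\lambda_i')a_i(x),\ v+s'-s\Big).\tag{2.1}$$

**Proof.** Take for $\lambda$ a dual solution of (1.4). Then $y$ and $\lambda'$ are primal and dual feasible for the parameter $z'$ and satisfy complementary slackness. ∎

Replacing the smaller of $s_i,\lambda_i$ by zero for each $i$ gives $|z'-z|=O(\sqrt{\psi_z})$. Thus calmness by itself suggests only a square root penalty. The indices for which both $s_i$ and $\lambda_i$ are small need a finer argument.

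Whether $V(z,w)$ is finite does not depend on $w$. For each positive integer $N$ such that $V$ is finite somewhere in the ball $|z'|\le N$, set

$$U_N(z,w)=\inf\{V(z',w)+N|z-z'|\ :\ |z'|\le N\}.$$

**Lemma 2.2.** *Let (H1) hold. The function $U_N$ is finite and continuous on $R^{m+p}\times W$, Lipschitz in $z$, and concave and nondecreasing in $w$. Moreover, $V(\cdot,w)$ is calm at $z$ if and only if $U_N(z,w)=V(z,w)$ for some such $N>|z|$.*

**Proof.** If $|z'|\le N$, then $D_{v'}\subset D_{N\mathbf 1}$. Hence $V$ is bounded below on this ball and $U_N$ is finite. It is an infimum of functions that are $N$-Lipschitz in $z$ and affine and nondecreasing in $w$. This gives the first assertion.

If $V(\cdot,w)$ is calm at $z$, then $V(z',w)+N|z-z'|\ge V(z,w)$ for large $N$ and all $z'$ in a fixed neighborhood of $z$. By the lower bound, the same holds on any fixed ball once the coefficient of $|z-z'|$ is large enough.

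The lower bound may deteriorate as the ball grows, so the radius and the coefficient must be chosen separately. We therefore read the index $N$, in the definition of $U_N$, in this lemma and from now on, as a pair of positive integers $(N_1,N_2)$. Here $N_1$ is the radius, $N_2$ is the coefficient, and "$N>|z|$" means $N_1>|z|$. The first assertion is unchanged. To obtain equality, fix $N_1>|z|$ and then take $N_2$ large. The converse is immediate from the definition. ∎

**Theorem 2.1.** *Let (H1) hold. For almost every $(z,w)\in R^{m+p}\times W$, calmness of $V(\cdot,w)$ at $z$ implies that the penalty is exact at $(z,w)$.*

**Proof.** We discard two countable families of sets.

(a) For each $N$ and $i\in I$, discard the points $(z,w)$ at which $w_i$ is the smallest maximizer on $(0,\infty)$ of $U_N$ as a function of the $i$-th coordinate of $w$. This Borel set meets each line in that coordinate direction at most once, so it is null.

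(b) For each $N$, each $J\subset I$ and each choice of positive rationals $q_i$, $i\in J$, let $w'$ be obtained from $w$ by replacing $w_i$ with $q_i$ for $i\in J$. Discard the points $(z,w)$ such that $U_N(\cdot,w')$ is not differentiable at $z$. This Borel set is null by the theorems of Rademacher and Fubini.

Let $(z,w)$ be a remaining point with $V(\cdot,w)$ calm at $z$. By Lemma 2.2, choose $U=U_N$ with $U(z,w)=V(z,w)=:V^0$ and $U(z',\cdot)\le V(z',\cdot)$ for all $z'$ near $z$.

Suppose that the penalty is not exact. Then there are $(x^k,y^k)\in D_v$ whose objective values $G_k$, slacks $s^k$ and gaps $\psi_k$ satisfy

$$G_k+\langle w,s^k\rangle+k\psi_k<V^0.\tag{2.2}$$

By (H1) and $w>0$, we have $\psi_k\to0$ and the sequence $s^k$ is bounded. Let $\lambda^k$ be given by Lemma 2.1. Along a subsequence, $s^k\to\bar s$ and $\lambda^k\to\bar\lambda\in[0,+\infty]^p$. Put $J=\{i\in I\mid\bar s_i=0\}$.

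*Step 1: the weights $w_i$, $i\in J$, can be lowered without changing $U(z,w)$.* Apply Lemma 2.1, replacing the smaller number in each pair $(s_i^k,\lambda_i^k)$ by zero. The resulting parameters $\tilde z^k$ tend to $z$, and the slacks do not increase. Hence, for $i\in J$, $t\ge0$ and large $k$,

$$U(\tilde z^k,w+te_i)\le G_k+\langle w,s^k\rangle+ts_i^k<V^0+ts_i^k.$$

In the limit, $U(z,w+te_i)\le V^0$. By monotonicity, $w_i$ is a maximizer in the sense of (a), and it is not the smallest one. So there is $\beta>0$ with $w-\beta e_i\in W$ and $U(z,w-\beta e_i)=V^0$ for all $i\in J$.

Choose rational $w_i'\in(w_i-\beta/p,\,w_i)$ for $i\in J$, and put $w_i'=w_i$ otherwise. Concavity and monotonicity give $U(z,w')=V^0$. Fix $\delta>0$ with $\delta\le w_i-w_i'$ for all $i\in J$.

*Step 2: a first order estimate.* By (b), the function $z'\mapsto U(z',w')-\langle w',v'-v\rangle$ is differentiable at $z$. Its value there is $V^0$. Denote its gradient by $(\xi,\eta)\in R^m\times R^p$.

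For each $k$ we shall choose a complementary pair $(s',\lambda')$ so that the parameters $z'$ in (2.1) tend to $z$. Lemma 2.1 then gives $G_k+\langle w',s'\rangle\ge U(z',w')$ for large $k$. Since $v'-v=s'-s^k$, it follows that

$$G_k+\langle w,s^k\rangle-V^0\ \ge\ \delta\sum_{i\in J}s_i^k+\sum_{i\in I}\Big(\eta_i(s_i'-s_i^k)-\alpha|\xi|\,|\lambda_i'-\lambda_i^k|\Big)-o(|z'-z|).\tag{2.3}$$

The table defines the pair and numbers $r_i^k$ measuring the change. In its last row, $T_i=(\delta+\alpha|\xi|)/\eta_i$.

| Case | Condition | $(s_i',\lambda_i')$ | $r_i^k$ |
|---|---|---|---|
| 1 | $\bar s_i>0$ | $(s_i^k,0)$ | $\lambda_i^k$ |
| 2 | $\bar s_i=0,\ \bar\lambda_i>0$ | $(0,\lambda_i^k)$ | $s_i^k$ |
| 3 | $\bar s_i=\bar\lambda_i=0,\ \eta_i\le0$ | $(0,\lambda_i^k)$ | $s_i^k$ |
| 4 | $\bar s_i=\bar\lambda_i=0,\ \eta_i>0$ | $(s_i^k+T_i\lambda_i^k,0)$ | $\lambda_i^k$ |

In cases 1 and 2 we have $r_i^k=O(\psi_k)$, because $\lambda_i^ks_i^k\le\psi_k$. In all cases $r_i^k\to0$, and $|z'-z|=O(\sum_ir_i^k)$. So $z'\to z$, as required.

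In cases 3 and 4, the terms with index $i$ in the two sums of (2.3) add up to at least $\delta r_i^k$. Writing $J_0$ for the set of these indices, we obtain

$$G_k+\langle w,s^k\rangle-V^0\ge(\delta-o(1))\sum_{i\in J_0}r_i^k-O(\psi_k).$$

The right-hand side is at least $-K\psi_k$ for a constant $K$ and all large $k$. This contradicts (2.2). ∎

The threshold argument in (a) is a continuous form of the one in the isolation lemma of [Mulmuley, 1987].

## 3 Global Penalization under Arbitrary Dependence on the Upper Level Variable

For $B\subset I$ with $|B|=m$, let $A_B(x)$ be the matrix with rows $a_i(x)$, $i\in B$. Call $B$ a *basis at* $x$ if this matrix is nonsingular. In this section we assume that, for some $\kappa$,

$$\text{every }x\in X\text{ has a basis, and }\|A_B(x)^{-1}\|\le\kappa\text{ for every basis }B\text{ at }x.\tag{H2}$$

This holds for every constant matrix of rank $m$. It also holds if $X$ is compact, the vectors $a_1(x),\dots,a_p(x)$ are continuous and span $R^m$, and each of their subfamilies has locally constant rank. In contrast with the constant rank condition in [Minchenko, 2017], the cost $a_0(x)$ is not involved.

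We use the following extension of Lebesgue's theorem [Chabrillac, 1987], [Borwein, 2004]: *a real function on a Euclidean space that is nonincreasing in each coordinate is measurable and almost everywhere differentiable.* The idea of obtaining calmness from monotonicity is Clarke's.

**Lemma 3.1.** *Let (H1) and (H2) hold, and let the functions $G(x,\cdot):R^m\to R$ be concave and Lipschitz with a common constant. Then, for every $w\in W$, the function $V(\cdot,w)$ is measurable and is calm at almost every point where it is finite.*

**Proof.** For a basis $B$ at $x$ put

$$y_B(v)=A_B(x)^{-1}(v_B-b_B(x)),\qquad \lambda_B(u)=-A_B(x)^{-T}(a_0(x)+u).$$

Call the pair $(x,B)$ *valid at* $z$ if $\lambda_B(u)\ge0$ and the slacks of $y_B(v)$ with indices outside $B$ are nonnegative. In that case $y_B(v)\in S_z(x)$. Let $\Gamma_{x,B}(z)$ be the value of $G+\langle w,s\rangle$ at $(x,y_B(v))$. All functions $\Gamma_{x,B}$ have a common Lipschitz constant $L$.

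A nonempty set $S_z(x)$ is a face of a polyhedron without lines. The leader's objective is concave and bounded below on it, so it attains its minimum there at a vertex [Rockafellar, 1970, Corollary 32.3.4]. At this vertex choose a multiplier supported on linearly independent active rows, and extend its support to a basis of active rows. The resulting pair is valid at $z$. Therefore

$$V(z,w)=\inf\{\Gamma_{x,B}(z)\mid (x,B)\text{ is valid at }z\}.\tag{3.1}$$

Validity means that $p$ affine functions of $z$ are nonnegative. Their gradients have norms at most $c=\max\{\kappa,1+\alpha\kappa\}$. Each of them has derivative $1$ in the direction

$$l(x,B)=\Big(-\sum_{i\in B}a_i(x),\ \sum_{i\notin B}e_i\Big).$$

Hence validity is preserved by moving in any direction within distance $1/c$ of $l(x,B)$.

The vectors $l(x,B)$ form a bounded set. Cover it by finitely many open balls $O_1,\dots,O_\nu$ of radius $1/(2c)$. Let $V_j$ be the infimum (3.1) restricted to the pairs with $l(x,B)\in O_j$. Then $V(\cdot,w)=\min_jV_j$, and $V_j>-\infty$ by (H1).

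Fix $j$, choose a basis $l_1,\dots,l_{m+p}$ of $R^{m+p}$ contained in $O_j$, and write $z=\sum_k\tau_kl_k$. For the pairs defining $V_j$, increasing any $\tau_k$ preserves validity. Consequently

$$\arctan\Big(V_j(z)-L\sum_k|l_k|\tau_k\Big),\qquad \arctan(+\infty):=\pi/2,$$

is nonincreasing in each $\tau_k$. It is thus measurable and almost everywhere differentiable.

At a point of differentiability, either $V_j$ is finite and differentiable, or $V_j(z')\to+\infty$ as $z'\to z$. If this holds for all $j$ and $\min_jV_j(z)$ is finite, then the minimum is calm at $z$. ∎

**Theorem 3.1.** *Let $X$ be any set and let $a_0,\dots,a_p,b_1,\dots,b_p$ be any functions on $X$. Suppose that (H1) and (H2) hold and that the functions $G(x,\cdot):R^m\to R$ are concave and Lipschitz with a common constant. Then the penalty is exact at almost every $(z,w)\in R^{m+p}\times W$ for which $C_z\ne\emptyset$.*

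**Proof.** The set $\{z\mid C_z\ne\emptyset\}$ is the domain of every $V(\cdot,w)$. On it, $V$ is measurable in $z$ and is concave, hence continuous, in $w\in W$. Thus $V$ is jointly measurable.

By Lemma 2.2, the set of $(z,w)$ where $V$ is finite but not calm in $z$ is measurable. By Lemma 3.1 and Fubini's theorem, it is null. Theorem 2.1 completes the proof. ∎

Objectives of the form $G_0(x)+\langle c(x),y\rangle$ with bounded $c$, such as negative revenue at bounded prices, meet the concavity and Lipschitz requirements. The next theorem shows that Theorem 3.1 admits no nonconcave dependence on $y$, even for very simple lower level data.

**Theorem 3.2.** *Let $g:R^m\to R$ be Lipschitz and not concave. There is a problem satisfying (H1) and (H2), with compact $X\subset R^2$, $G(x,y)=x_2+g(y)$, affine $a_0$ and constant lower level constraints, that has the following property. For all $(z,w)$ in a subset of $R^{m+p}\times W$ of positive measure, problem (1.5) has a solution, but (1.6) fails for every $\mu_0$, even if $\psi_z$ is replaced by any positive power of $\psi_z$.*

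**Proof.** After an affine change of $y$, we may assume that $g$ lies strictly below its chord at some point of the segment $[0,e_1]$. Take the constraints $0\le y_j\le1$, $j=1,\dots,m$.

Choose $w^0\in W$ so that, for $v=0$, the function $g+\langle w^0,s\rangle$ has equal values at $0$ and $e_1$. Let $E_v$ be the edge of the shifted box corresponding to $[0,e_1]$. There is $\Delta>0$ such that, for all $(v,w)$ near $(0,w^0)$, the minimum of $g+\langle w,s\rangle$ on $E_v$ is at least $2\Delta$ below both endpoint values. We may also assume that $E_v$ has length at most $2$. Put

$$a_0(x)=(x_1-\tfrac12,1,\dots,1),\qquad X=\Big\{\Big(\sum_{k\ge1}\varepsilon_k2^{-k},\ \frac\Delta2\sum_{k\ge1}\varepsilon_kk^{-2}\Big)\ \Big|\ \varepsilon_k\in\{0,1\}\Big\}.$$

The set $X$ is compact, and $0\le x_2\le\Delta$ on it.

Let $|u|<1/2$ and let $u_1$ be irrational. Exactly one $x^0\in X$ has $x_1^0=1/2-u_1$. For this point $S_z(x^0)=E_v$, while every other $S_z(x)$ is an endpoint of $E_v$. Hence (1.5) is solved by $(x^0,y^0)$, where $y^0$ minimizes $g+\langle w,s\rangle$ on $E_v$.

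Infinitely many digits $\varepsilon_k$ of $x^0$ equal $1$. Change one of them to $0$ and keep $y^0$. The objective decreases by $\Delta/(2k^2)$, while the gap is at most $2^{1-k}$. Letting $k\to\infty$ proves the assertion. ∎

**Example 3.1.** Theorem 3.1 is false if $w$ is fixed at $0$. Let $E$ be obtained from $R$ by removing the open intervals of radius $2^{-k}/(10k^2)$ about all integer multiples of $2^{-k}$, $k\ge1$. Then $E\cap(-1,1)$ has positive measure. Take $X=[-1,1]^3$ and

$$a_0(x)=-(x_1,x_2),\qquad h=(y_1,\ y_2,\ y_1+y_2+x_3),$$

$$G=x_1-x_3-2y_1-y_2-\chi(x),\qquad \chi(x)=\min\{d(x_2,E),d(x_3,E)\}.$$

All assumptions of Theorem 3.1 hold. Put $\beta=v_3-v_1-v_2$, and consider the parameters $z$ with $u_1,u_2,\beta\in(-1,1)$ and $u_2,\beta\in E$. They form a set of positive measure.

Write $\rho_j=x_j-u_j$ for $j=1,2$, $\tau=x_3-\beta$ and $G^*=u_1-\beta-2v_1-v_2$. The follower minimizes $\rho_1s_1+\rho_2s_2$ subject to $s_1,s_2\ge0$ and $s_1+s_2\ge\tau$, and

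$$G-G^*=\rho_1-\tau+2s_1+s_2-\chi,\qquad \chi\le\min\{|\rho_2|,|\tau|\}.$$

On $C_z$ we have $\rho_1,\rho_2\ge0$, and $G\ge G^*$ in each of the following cases.

- If $\tau\le0$, then $G-G^*\ge|\tau|-\chi\ge0$.
- If $\rho_1\ge\rho_2$, then $G-G^*\ge\rho_2-\chi\ge0$.
- Otherwise $s_2=0$ and $s_1\ge\tau>0$, so $G-G^*\ge\tau-\chi\ge0$.

Equality holds when $\rho_1=\rho_2=\tau=s_1=s_2=0$. Thus $V(z,0)=G^*$.

Now take $x_1=u_1$, let $x_2$ and $x_3$ be the first multiples of $2^{-k}$ above $u_2$ and $\beta$, and put $(s_1,s_2)=(0,\tau)$. Then $G-G^*\le-2^{-k}/(10k^2)$, whereas $\psi_z=\rho_2\tau\le4^{-k}$. The penalty is not exact at $(z,0)$.

## 4 Partial Calmness in BLPP without Constraint Qualifications

In this section $x\in R^n$, the functions $a_i$, $b_i$ and $g=(g_1,\dots,g_r)$ are of class $C^\infty$, and $G$ is locally Lipschitz. Neither (H1) nor (H2) is assumed. We enlarge the family of perturbations by taking

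$$X=\{x\mid g(x)\le t\}$$

and replacing $a_i(x)$ by $a_i(x)+q_i$ for $i\in I$. Write $\pi=(t,q,u,v)$ and $\zeta=(x,y)$, and let $C(\pi)$ be the feasible set of the resulting bilevel program. This set need not be closed.

We use the following consequence of the existence of Lipschitz stratifications [Parusiński, 1994]. *Given a semialgebraic set $\Sigma$ and a closed Euclidean ball, the ball can be partitioned into finitely many smooth submanifolds (strata), each contained in $\Sigma$ or disjoint from it. This can be done so that every vector tangent to a stratum at a point is the value there of a Lipschitz vector field on the ball tangent to all strata.*

**Lemma 4.1.** *For almost every $\pi^0$ and every bounded set $Z\subset R^{n+m}$, there is $K$ such that*

$$d(\zeta,C(\pi^0))\le K|\pi-\pi^0|$$

*for all $\pi$ near $\pi^0$ and all $\zeta\in C(\pi)\cap Z$.*

**Proof.** Let $H(\zeta,\pi)$ consist of $g(x)-t$, the perturbed matrix, the perturbed cost and the slack vector. The derivative of $H$ with respect to $\pi$ is invertible. By linear programming duality, $C(\pi)=\{\zeta\mid H(\zeta,\pi)\in\Sigma\}$, where

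$$\Sigma=\{(\gamma,A,c,s)\mid\gamma\le0,\ s\ge0,\ \exists\lambda\ge0:\ c+A^T\lambda=0,\ \langle\lambda,s\rangle=0\}$$

is semialgebraic.

Stratify as above each ball of integer radius about the origin. By the parametric transversality theorem, $H(\cdot,\pi^0)$ is transversal to all these countably many strata for almost every $\pi^0$.

Fix such a $\pi^0$, a point $\zeta^0$, and one of the balls containing $H(\zeta^0,\pi^0)$ in its interior. Choose Lipschitz fields $\xi_1,\dots,\xi_\nu$ tangent to its strata whose values at $H(\zeta^0,\pi^0)$ span the tangent space of the stratum through that point. Near $(\zeta^0,\pi^0)$, the matrix

$$[\,D_\zeta H,\ -\xi_1(H),\dots,-\xi_\nu(H)\,]$$

has full row rank. It therefore has a bounded Lipschitz right inverse $P(\zeta,\pi)$.

Let $(\zeta,\pi)$ be close to $(\zeta^0,\pi^0)$ with $\zeta\in C(\pi)$. Put $\pi(\tau)=\pi+\tau(\pi^0-\pi)$ and solve

$$(\dot\zeta,\theta)=-P\,D_\pi H\,(\pi^0-\pi),\qquad\zeta(0)=\zeta,$$

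where the coefficients are evaluated at $(\zeta(\tau),\pi(\tau))$. The solution exists on $[0,1]$ and satisfies $|\zeta(1)-\zeta|\le K|\pi-\pi^0|$.

Along it, $\frac{d}{d\tau}H=\sum_j\theta_j(\tau)\xi_j(H)$. The right-hand side is Lipschitz in $H$ and tangent to every stratum. By uniqueness of solutions, the stratum containing $H$ is locally constant in $\tau$, hence constant. Therefore $\zeta(1)\in C(\pi^0)$.

A finite cover of the closure of $Z$ by neighborhoods of such points $\zeta^0$ completes the proof. ∎

**Theorem 4.1.** *Let $a_0,\dots,a_p,b_1,\dots,b_p,g$ be of class $C^\infty$ and let $G$ be locally Lipschitz. For almost every $(t,q)$, the following assertions hold for almost every $(z,w)\in R^{m+p}\times W$:*

1. *every local solution of (1.5) is partially calm;*
2. *if $D_v$ is bounded and $C_z\ne\emptyset$, then the penalty is exact at $(z,w)$.*

**Proof.** For almost every $(t,q)$, Lemma 4.1 applies at $(t,q,z)$ for almost every $z$. Fix such $(t,q)$.

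For each open ball $Z\subset R^{n+m}$ with rational center and radius, redefine $G$ as $+\infty$ outside $Z$ and intersect $X$ with the projection of $Z$. This problem satisfies (H1). Denote its value function by $V_Z$. Take $(z,w)$ outside the countably many null sets supplied by Theorem 2.1, and such that Lemma 4.1 applies.

Let $\zeta^0$ be a local solution. Choose $Z\ni\zeta^0$ so small that $\zeta^0$ is optimal in the concentric ball of twice the radius. By Lemma 4.1, each point of $C_{z'}\cap Z$ lies within $O(|z'-z|)$ of a point of $C_z$. For $z'$ near $z$, the latter point belongs to the larger ball. The objective is locally Lipschitz in $(\zeta,v)$, so $V_Z(\cdot,w)$ is calm at $z$. Exactness for the restricted problem gives assertion 1.

For assertion 2, choose $Z\supset D_v$. Then $V_Z(z,w)=V(z,w)$, and the same argument applies. ∎

## 5 An Explicit Penalty Parameter

We return to the setting of Section 1 and take $w=0$, so that the leader's objective is not perturbed. We assume that $V(\cdot,0)$ is lower semicontinuous.

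This holds, for example, if $X$ is a compact subset of $R^n$, all data are continuous, the sets $D_v$ are bounded and (H2) holds. Indeed, multipliers can then be chosen with $|\lambda|\le\kappa|a_0(x)+u|$, so the locally bounded mapping $z\mapsto C_z$ has a closed graph.

**Theorem 5.1.** *Let (H1) hold, let $V(\cdot,0)$ be lower semicontinuous, and let $V(0,0)$ be finite. Let $\sigma,\omega>0$ be such that $G\ge V(0,0)-\omega$ on $D_{\sigma\mathbf 1}$. Then there is $z$ with $|z|\le\sigma$ such that the penalty is exact at $(z,0)$ with*

$$\mu_0=\frac{2\alpha\omega}{\sigma^2}.$$

**Proof.** Put $\tilde V=\max\{V(\cdot,0),V(0,0)-\omega\}$. As in the usual construction of proximal subgradients, let $z=(u,v)$ minimize the coercive lower semicontinuous function $\tilde V(z')+\omega|z'|^2/\sigma^2$. Comparison with $z'=0$ gives $|z|\le\sigma$. Hence $D_v\subset D_{\sigma\mathbf 1}$ and $\tilde V(z)=V(z,0)<\infty$.

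Take $(x,y)\in D_v$ with finite gap, and let $s,\lambda$ be as in Lemma 2.1. Independently for each $i$, choose

$$(s_i',\lambda_i')=\begin{cases}(s_i+\alpha\lambda_i,\ 0)&\text{with probability }s_i/(s_i+\alpha\lambda_i),\\ (0,\ \lambda_i+s_i/\alpha)&\text{with the remaining probability.}\end{cases}$$

If $s_i=\lambda_i=0$, leave the pair unchanged.

The mean of this pair is $(s_i,\lambda_i)$, and its components have variances $\alpha\lambda_is_i$ and $\lambda_is_i/\alpha$. The random parameter $z'$ in (2.1) therefore has mean $z$, and

$$\mathbb E|z'|^2-|z|^2=\mathbb E|z'-z|^2\le2\alpha\langle\lambda,s\rangle=2\alpha\psi_z(x,y).$$

For every outcome we have $(x,y)\in C_{z'}$. Since also $G(x,y)\ge V(0,0)-\omega$,

$$G(x,y)\ge\tilde V(z')\ge V(z,0)-\frac{\omega}{\sigma^2}\big(|z'|^2-|z|^2\big).$$

Taking expectations gives (1.6). ∎

The parameter in Theorem 2.1 of [Minchenko, 2017] involves an error bound constant taken over all active sets. The parameter above involves no such constant and no dimension, at the price of shifting the data. Its order in $\sigma$ and $\omega$ cannot be improved.

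**Example 5.1.** Let $X$ be a single point, $m=1$, $\sigma\le1/3$, $a_0=2\sigma$ and $h=(-y,\,y-1)$. Let $G$ be continuous with values in $[-\omega,0]$, with $G=0$ for $y\le\sigma$ and $G=-\omega$ at $y=2\sigma$. For every $|z|\le\sigma$ the follower chooses $y=-v_1$, so $V(z,0)=0$. The point $y=2\sigma$ satisfies the shifted constraints and has gap at most $9\sigma^2$. Thus every exact parameter at $(z,0)$ is at least $\omega/(9\sigma^2)$.
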